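# THE EXACT CONVERGENCE DOMAIN OF THE GAUSS-NEWTON METHOD OVER ALL NORMS UNDER LIPSCHITZ AND CENTER-LIPSCHITZ CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the weakest semi-local convergence criterion, valid in all dimensions and norms, for the Gauss-Newton method with steps of least norm. The data are the length of the first step, the center-Lipschitz and Lipschitz constants $L_0\le L$ of the derivative, and Häussler's constant $\kappa<1$. If the initial derivative is surjective, only the two Lipschitz conditions are needed. In general we also assume the usual bound on the generalized inverse, and Häussler's inequality at consecutive iterates. The criterion is a finite algebraic test, and its error bounds are sharp at every step. Whenever it fails, some system satisfying the hypotheses, in the 1-norm and the maximum norm, sends the method into a cycle. For $\kappa=0$, the criterion of Argyros and Hilout is optimal in this sense exactly when $L/L_0\le 7.753\ldots$. For Euclidean norms, with Häussler's inequality at all pairs of points, our criterion is optimal up to an absolute factor.

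**MSC 2020.** 65H10, 65K10, 49M15.

**Keywords.** Gauss-Newton method, semi-local convergence, center-Lipschitz condition, least squares problem, optimal criterion.

## 1. INTRODUCTION

Consider a continuously differentiable map $F:D\to\mathbb R^m$ on an open set $D\subseteq\mathbb R^n$, and the problem

$$\min_{x\in D}\|F(x)\|_2^2. \tag{1.1}$$

Its stationary points are commonly computed by the Gauss-Newton method

$$x_{k+1}=x_k-F'(x_k)^\dagger F(x_k),\qquad k=0,1,\dots. \tag{1.2}$$

Here $M^\dagger y$ is a least squares solution of $Mh=y$ of least norm. For the Euclidean norm on $\mathbb R^n$, $M^\dagger$ is the Moore-Penrose inverse. Steps of least norm in other norms appear in [12] and [11], where the 1-norm gives sparse steps.

Let $r(x)=F(x)-F'(x)F'(x)^\dagger F(x)$. Häussler [8] studied systems of constant rank for which

$$\|F'(y)^\dagger r(x)\|\le\kappa\|y-x\|,\qquad 0\le\kappa<1. \tag{1.3}$$

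Let $\beta$ bound the first step, and let $L$ be the normalized Lipschitz constant of $F'$. Häussler's theorem was refined in [9] and extended to majorant functions in [5]. The resulting criterion [5, Theorem 14] is

$$L\beta\le\frac{(1-\kappa)^2}{\kappa^2-\kappa+1+\sqrt{2\kappa^2-2\kappa+1}}. \tag{1.4}$$

Argyros and George [1] added a center majorant, which in the Lipschitz case is a second constant $L_0\le L$. Their aims were a weaker criterion, smaller error bounds and a better localization of the limit. They illustrate the possible gain by the criterion of Argyros and Hilout [2] for Newton's method,

$$\Big(4L_0+\sqrt{L_0L}+\sqrt{L_0L+8L_0^2}\Big)\beta\le4. \tag{1.5}$$

(In [1] it is printed with $L$ and $L_0$ interchanged.)

We ask how far such improvements can go. Theorem 3.7 gives, for all $\beta,L_0,L,\kappa$, a criterion that is necessary and sufficient for convergence to be guaranteed in all norms under the hypotheses (H) of Section 3. It also gives the best error bounds and the best ball containing the limit.

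Sufficiency follows by combining known estimates. These are recurrences of Kantorovich's type [10], the separation of the residual term from the linearization error [3, 4, 8], and the bound on that error by the center condition [7]. The main new part is the converse. We construct systems on which all these estimates are attained together, to any accuracy and for any number of steps.

The converse has two restrictions. The extremal systems have more unknowns than equations, and use the 1-norm on $\mathbb R^n$ and the maximum norm on $\mathbb R^m$. For $\kappa>0$ we verify (1.3) for them only at consecutive iterates. Thus we do not determine the exact threshold for square systems, or for the Euclidean class of [1]. For the latter class, Theorem 4.3 determines it up to an absolute factor.

Section 2 collects facts about generalized inverses. Section 3 proves the criterion and its converse. Closed forms and the Euclidean case follow in Section 4.

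## 2. BACKGROUND

The spaces $\mathbb R^n$ and $\mathbb R^m$ carry arbitrary norms, and $U(x,R)$ denotes an open ball. For a matrix $M$, let $P_M$ be the projector onto $\operatorname{Im}M$ that is orthogonal for the standard inner product. Then $M^\dagger y$ is a solution of $Mh=P_My$ of least norm. If there are several, any one may be chosen. The number $\|M^\dagger y\|$ is independent of the choice and is a seminorm in $y$. We put $\|M^\dagger\|=\sup_{\|y\|\le1}\|M^\dagger y\|$.

The usual perturbation lemma holds in this setting, by the iteration of Graves [6].

**Lemma 2.1.** *Let $A\ne0$ and $q=\|A^\dagger\|\|B-A\|<1$. Suppose that $A$ is surjective, or that the norm on $\mathbb R^m$ is Euclidean and $\operatorname{rank}B\le\operatorname{rank}A$. Then $\operatorname{rank}B=\operatorname{rank}A$ and $\|B^\dagger\|\le\|A^\dagger\|/(1-q)$.*

*Proof.* In both cases $\|P_A\|=1$. For $y_0\in\operatorname{Im}A$, put $h_i=A^\dagger y_i$ and $y_{i+1}=P_A(A-B)h_i$. Then $h=\sum h_i$ solves $P_ABh=y_0$, and $\|h\|\le\|A^\dagger\|\|y_0\|/(1-q)$. So $P_A$ maps $\operatorname{Im}B$ onto $\operatorname{Im}A$. By the rank assumption this map is bijective. Given $y$, take $y_0=P_AP_By$. Then $\|y_0\|\le\|y\|$ and $Bh=P_By$. □

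From the 1-norm to the maximum norm, the norm of a matrix is the largest modulus of an entry. We write $e_k$ for the coordinate vectors.

**Lemma 2.2.** *Suppose that, in some row of $M$, the entry in column $k$ is strictly larger in modulus than all the others. Then, for every $d\in\mathbb R$, the vector $de_k$ is the unique solution of $Mh=M(de_k)$ of least 1-norm.*

*Proof.* If $(a_i)$ is that row, then $|a_k||d|\le\sum_i|a_i||h_i|\le|a_k|\|h\|_1$. The last inequality is strict unless $h$ is a multiple of $e_k$. □

## 3. SEMI-LOCAL CONVERGENCE ANALYSIS

Fix $\beta>0$, $0<L_0\le L$ and $0\le\kappa<1$. Our hypotheses are the following.

**(H)** The map $F:D\to\mathbb R^m$ is continuously differentiable, $D$ contains the closure of $U=U(x_0,1/L_0)$, and $\|F'(x_0)^\dagger F(x_0)\|\le\beta$. With $\gamma=\|F'(x_0)^\dagger\|>0$:

$(h_1)$ Inequality (1.3) holds whenever $x=x_k$ and $y=x_{k+1}$ are iterates in $U$.

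$(h_2)$ For $x\in U$, we have $\|F'(x)^\dagger\|\le\gamma/(1-L_0\|x-x_0\|)$.

$(h_3)$ For $x,y\in U$,
$$\gamma\|F'(x)-F'(x_0)\|\le L_0\|x-x_0\|,\qquad \gamma\|F'(x)-F'(y)\|\le L\|x-y\|.$$

**Remark 3.1.** If $F'(x_0)$ is surjective, Lemma 2.1 shows that $(h_3)$ implies $(h_2)$, and also $(h_1)$ with $\kappa=0$, in any norms. If $\mathbb R^m$ is Euclidean, $(h_2)$ follows from $(h_3)$ and the condition $\operatorname{rank}F'(x)\le\operatorname{rank}F'(x_0)$ of [1, 5]. □

Put $b=L_0\beta$, $\ell=L/L_0$ and
$$E(\ell,t,d)=\int_0^d\min\{\ell u,\,2t+u\}\,du.$$
The majorizing iteration is

$$t_0=0,\quad d_0=b,\qquad t_{k+1}=t_k+d_k,\qquad d_{k+1}=\kappa d_k+\frac{E(\ell,t_k,d_k)}{1-t_{k+1}}. \tag{3.1}$$

It stops if $t_{k+1}\ge1$. We call $(b,\ell,\kappa)$ *admissible* if it never stops, and then write $t^*=\lim t_k\le1$. Let $u^*$ be the unique root in $(0,1-\kappa)$ of

$$\ell u=2(1-u)(1-\kappa-u). \tag{3.2}$$

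**Proposition 3.2.** *The following hold.*

(i) *For an admissible triple, $\{d_k\}$ is decreasing.*

(ii) *Let $K=\lceil(\ell-1)/2\rceil$. The triple is admissible if and only if $t_K$ is defined and*

$$t_K<1,\qquad d_K\le u^*(1-t_K). \tag{3.3}$$

*Condition (3.3) at any other index also implies admissibility.*

(iii) *Decreasing $b$ or $\kappa$ preserves admissibility, and the inadmissible triples form a relatively open set. For fixed $\ell,\kappa$, the admissible $b$ form an interval $(0,b^*]$.*

*Proof.* We have

$$\frac{d_{k+1}}{d_k}=\kappa+\frac1{1-t_k-d_k}\int_0^1\min\{\ell d_kv,\,2t_k+d_kv\}\,dv. \tag{3.4}$$

The right side is nondecreasing in $t_k,d_k,\ell,\kappa$. If it is at least 1 at some index, it remains so, and the iteration stops. This proves (i) and the monotonicity in (iii).

Put $u_k=d_k/(1-t_k)$, so that $t_{k+1}<1$ means $u_k<1$. Then

$$u_{k+1}\le V(u_k),\qquad V(u)=\frac{\kappa u}{1-u}+\frac{\ell u^2}{2(1-u)^2}, \tag{3.5}$$

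with equality exactly when $(\ell-1)d_k\le2t_k$. The function $V(u)/u$ is strictly increasing and equals 1 at $u^*$. So the inequality $u_k\le u^*$ persists once it holds, and implies admissibility.

Conversely, for an admissible triple, (i) gives $kd_k\le t_k$. Hence (3.5) is an equality for $k\ge K$. If $u_K>u^*$, then $u_k$ grows at least geometrically, contradicting $u_k<1$. This proves (ii).

Finally, suppose that the iteration stops with $t_N\ge1$. For a nearby triple, either $t_N\ge1$ again, or $1-t_N$ is so small that $d_N>1$. This proves openness. Since $b\le u^*$ is admissible and $b\ge1$ is not, (iii) follows. □

**Proposition 3.3.** *Suppose that (H) and (3.3) hold. Then (1.2) is well defined, remains in $U$, and converges to a point $x^*$ with $F'(x^*)^\dagger F(x^*)=0$. Moreover,*

$$L_0\|x_{k+1}-x_k\|\le d_k,\qquad L_0\|x^*-x_k\|\le t^*-t_k,\qquad k=0,1,\dots. \tag{3.6}$$

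*If $F'(x_0)$ is surjective, then $F(x^*)=0$.*

*Proof.* By scaling and translation, take $L_0=\gamma=1$ and $x_0=0$. Put $h_k=x_{k+1}-x_k$. Suppose that $\|x_k\|\le t_k$ and $\|h_k\|\le d_k$, as is true for $k=0$. Then $\|x_{k+1}\|\le t_{k+1}<1$.

For $x\in[x_k,x_{k+1}]$ at distance $u$ from $x_k$, the two parts of $(h_3)$ give
$$\|F'(x)-F'(x_k)\|\le\min\{\ell u,\,2t_k+u\}.$$
Since $r(x_k)=F(x_k)+F'(x_k)h_k$, integration gives $\|F(x_{k+1})-r(x_k)\|\le E(\ell,t_k,d_k)$. Now $(h_1)$ and $(h_2)$ yield $\|h_{k+1}\|\le d_{k+1}$. This proves convergence and (3.6).

Passing to the limit in $F'(x_k)^T(F(x_k)+F'(x_k)h_k)=0$ shows that $x^*$ is stationary. In the surjective case, pass to the limit in $F(x_k)+F'(x_k)h_k=0$. □

We turn to the converse. The extremal system has one equation for each step. Equation $j$ is compatible with the first $j$ steps, and then forces a step of length $d_j$. Each step uses a new coordinate, so the lengths add in the 1-norm.

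The construction needs nonincreasing steps, so we *truncate* (3.1). At step $k$, replace $\ell$ by the largest $\ell_k\in(0,\ell]$ for which $d_{k+1}\le d_k$. If $\ell_k<\ell$, then $d_{k+1}=d_k$, and (3.4) gives $\ell_{k+1}\le\ell_k$. The steps then stay constant. Thus truncation changes nothing for an admissible triple, and for an inadmissible triple the truncated iteration still stops. In all cases $d_k$ and $\ell_k$ are nonincreasing, and

$$kd_k\le t_k. \tag{3.7}$$

In the next three lemmas, $t_k,d_k$ denote the truncated sequences, and $j$ is an index with $t_j<1$. Put $\mu_i=1-t_i$ for $i\le j$. For $i<j$, put
$$E_i=E(\ell_i,t_i,d_i)=\mu_{i+1}(d_{i+1}-\kappa d_i),\qquad \Delta_i=\min\{\ell_id_i,\,2t_i+d_i\}.$$
Let $\xi_i=0$ if $i=0$ or $\ell_i\le1$, and otherwise let
$$\xi_i=\max\Big\{0,\ 1-\frac{2t_i}{(\ell_i-1)d_i}\Big\}.$$
The numbers $\xi_1,\xi_2,\dots$ are nonincreasing, and $\Delta_i=2t_i+d_i$ when $\xi_i>0$. Direct integration gives $E_i=\frac12d_i(\Delta_i+2t_i\xi_i)$. Since $d_{i+1}\le d_i$, it follows that

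$$\Delta_i+2t_i\xi_i\le2\mu_{i+1}. \tag{3.8}$$

**Lemma 3.4.** *For $0\le i<j$,*
$$S_i:=\frac{\Delta_i}{\mu_{i+1}}+\sum_{i<\nu<j}\frac{\xi_\nu d_\nu}{\mu_{\nu+1}}\le2.$$

*Proof.* If the sum vanishes, use (3.8). Otherwise let $P$ be the last index below $j$ with $\xi_P>0$.

First let $i\ge1$, so that $P\ge2$. Then $\xi_i>0$ and $\Delta_i\le3t_i$. By (3.8),
$$\frac{\Delta_i}{\mu_{i+1}}\le2-\frac{4t_i\xi_i}{\Delta_i+2t_i\xi_i}\le2-\frac45\xi_i.$$
At the index $P$, (3.8) gives $t_{P+1}\le\frac12+\frac14d_P$. As $d_P\le t_{P+1}/3$, we get $t_{P+1}\le6/11$, that is, $1/\mu_{P+1}\le11/5$. Using also $t_2\ge2d_2$, we obtain
$$
\begin{aligned}
\sum_{\nu=2}^P\frac{d_\nu}{\mu_{\nu+1}}
&\le\int_{t_2}^{t_{P+1}}\frac{dt}{1-t}+d_2\Big(\frac1{\mu_{P+1}}-\frac1{\mu_2}\Big)\\
&\le\Big(\ln2+\frac{11}{20}d_2-2d_2\Big)+\frac65d_2<\frac45.
\end{aligned}
$$
Since $\xi_\nu\le\xi_i$ for $\nu>i$, this gives $S_i\le2$.

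If $i=0$, then $\xi_1>0$ and $\Delta_0+\xi_1d_1\le t_1+d_1\le\Delta_1$. Hence $S_0\le S_1\le2$. □

The next function produces the largest possible linearization error on one step.

**Lemma 3.5.** *For each $i<j$ there is a $C^1$ function $\phi_i(s,u)$ on $\mathbb R^2$ with the following properties.*

(i) *$|\partial_u\phi_i|\le|s|+|u|$ and $|\partial_s\phi_i|\le|u|$.*

(ii) *$\partial_u\phi_i$ is $\ell$-Lipschitz in $u$ and 1-Lipschitz in $s$. For $i\ge1$, $\partial_s\phi_i$ is 1-Lipschitz in $u$ and $\frac14(\ell-1)(d_i/t_i)^2$-Lipschitz in $s$. Also, $\phi_0$ is independent of $s$, and $\partial_u\phi_0$ is 1-Lipschitz.*

(iii) *$\partial_s\phi_i(t_i,d_i)=\xi_id_i$, and for $0\le u\le d_i$,*
$$\partial_u\phi_i(t_i,u)-\partial_u\phi_i(t_i,0)=\min\{\ell_iu,\,2t_i+u\}.$$

*Proof.* If $i=0$ or $\ell_i\le1$, take $\phi_i=\frac12\min\{1,\ell_i\}u^2$. Otherwise put
$$t=t_i,\quad \alpha=\min\Big\{\frac{d_i}t,\frac2{\ell_i-1}\Big\},\quad \lambda=(\ell_i-1)\alpha\le2,\quad w=\frac{2u}\alpha-t.$$
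With $q(x)=x|x|/2$, define
$$\phi_i(s,u)=\frac{u^2}2+\frac{\lambda\alpha}8\big[q(s+w)+q(s-w)-q(s+t)-q(s-t)\big].$$
Then
$$\partial_u\phi_i=u+\frac\lambda4\big(|s+w|-|s-w|\big),\qquad
\partial_s\phi_i=\frac{\lambda\alpha}4\big(\max\{|s|,|w|\}-\max\{|s|,t\}\big).$$
The last difference of maxima is 1-Lipschitz in $s$, and its modulus is at most $|w+t|=2|u|/\alpha$. These formulas give (i) and (ii).

They also show that the two left sides in (iii) equal $\frac\lambda2(d_i-\alpha t)$ and $u+(\ell_i-1)\min\{u,\alpha t\}$, respectively. Substituting either value of $\alpha$ gives (iii). □

Write $s_i=c_0+\dots+c_{i-1}$ and $c^k=(d_0,\dots,d_{k-1},0,\dots,0)$. Part (iii) of the next lemma prevents the method from finding a shorter step in a coordinate that it has already used.

**Lemma 3.6.** *There are a $C^1$ function $G_j(c_0,\dots,c_{j-1})$ and numbers $a_{j,0},\dots,a_{j,j}\in[0,\mu_j]$, with $a_{j,j}=\mu_j$, such that:*

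(i) *$\|\nabla G_j(c)-\nabla G_j(0)\|_\infty\le\|c\|_1$ and $\|\nabla G_j(c)-\nabla G_j(c')\|_\infty\le\ell\|c-c'\|_1$ for all $c,c'$;*

(ii) *$\partial_kG_j(c^k)=-a_{j,k}$ for $k<j$, and $G_j(c^k)=a_{j,k}d_k-\kappa\sum_{i<k}a_{j,i+1}d_i$ for $k\le j$;*

(iii) *$\|\nabla G_j(c^j)\|_\infty\le\mu_j$.*

*Proof.* For $j=0$, take the constant $G_0=d_0$. Let $j\ge1$ and abbreviate $a_{j,i}$ to $a_i$. We distinguish two cases.

- If $\Delta_{j-1}\le\mu_j$, take $a_i=0$ for $i<j$.
- If $\Delta_{j-1}>\mu_j$, take $a_i=\mu_j$ for $i<j$.

Put $\theta_i=a_{i+1}/\mu_{i+1}\in[0,1]$ and
$$G_j(c)=a_0d_0+\sum_{i<j}\Big[\theta_i\phi_i(s_i,c_i)-\big(a_i+\theta_i\partial_u\phi_i(t_i,0)\big)c_i\Big].$$
Then

$$\partial_iG_j(c)=-a_i+\theta_i\big[\partial_u\phi_i(s_i,c_i)-\partial_u\phi_i(t_i,0)\big]+\sum_{i<\nu<j}\theta_\nu\partial_s\phi_\nu(s_\nu,c_\nu). \tag{3.9}$$

On the segment $[c^k,c^{k+1}]$, the last sum vanishes for $i=k$, since $c_\nu=0$ for $\nu>k$. Hence $\partial_kG_j(c^k)=-a_k$ and
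$$G_j(c^{k+1})-G_j(c^k)=-a_kd_k+\theta_kE_k=-a_kd_k+a_{k+1}(d_{k+1}-\kappa d_k).$$
The functions $\phi_i$ constructed above vanish at the origin, so $G_j(0)=a_0d_0$. This proves (ii).

In the first case, each $\partial_iG_j(c^j)$ equals $\Delta_{j-1}$ or $\xi_{j-1}d_{j-1}$, and $0\le\xi_{j-1}d_{j-1}\le\Delta_{j-1}\le\mu_j$. In the second case it equals $\mu_j(S_i-1)$, and Lemma 3.4 applies. This proves (iii).

By (3.9) and Lemma 3.5(i),
$$|\partial_iG_j(c)-\partial_iG_j(0)|\le|s_i|+|c_i|+\sum_{i<\nu<j}|c_\nu|\le\|c\|_1.$$

It remains to show that each $\partial_iG_j$ is $\ell$-Lipschitz in each variable $c_k$. By (3.7),
$$A_i:=\frac14\sum_{i<\nu<j}\Big(\frac{d_\nu}{t_\nu}\Big)^2\le\frac14\sum_{\nu\ge1}\frac1{\nu^2}<1.$$
If $k\ne i$ or $k=i=0$, Lemma 3.5(ii) bounds the Lipschitz constant by $1+(\ell-1)A_0\le\ell$. If $k=i\ge1$, it gives the bound $\ell(\theta_i+A_i)$. So we need $\theta_i+A_i\le1$ for $i\ge1$.

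In the first case, one of $\theta_i$ and $A_i$ is zero. In the second case, $2t_j\ge\Delta_{j-1}>1-t_j$, so $t_j>1/3$. For $\nu>i\ge1$ we have $t_{\nu+1}\le\frac32t_\nu$ and $d_\nu\le\frac12t_{i+1}$. Therefore
$$\Big(\frac{d_\nu}{t_\nu}\Big)^2\le\frac34t_{i+1}\Big(\frac1{t_\nu}-\frac1{t_{\nu+1}}\Big).$$
Summation gives
$$A_i\le\frac3{16}\cdot\frac{t_j-t_{i+1}}{t_j}\le t_j-t_{i+1}\le1-\frac{\mu_j}{\mu_{i+1}}=1-\theta_i.\qquad\square$$

We can now prove the main result.

**Theorem 3.7.** *Fix $\beta>0$, $0<L_0\le L$ and $0\le\kappa<1$. The hypotheses (H) guarantee that (1.2) is well defined and convergent, in all dimensions and norms, if and only if (3.3) holds. More precisely:*

(A) *If (3.3) holds, so do the conclusions of Proposition 3.3. For every $k$, each bound in (3.6) is the supremum of its left side over the systems satisfying (H).*

(B) *If (3.3) fails, there is a system satisfying (H) whose iterates remain in $D$ and eventually alternate between two distinct points.*

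*In both parts it suffices to use the 1-norm on $\mathbb R^n$ and the maximum norm on $\mathbb R^m$. The examples have uniquely determined steps and satisfy (1.3) at all consecutive iterates. They have constant rank and satisfy $(h_3)$ on all of $D$. For $\kappa=0$ their derivatives are surjective on $D$.*

*Proof.* By Proposition 3.3, only the examples remain to be constructed.

*Step 1: parameters.* Fix $\tau\in(0,1)$. From now on, $t_k,d_k$ are the truncated sequences of the triple $(\tau b,\ell,\tau\kappa)$. In case (A), let $N\ge1$ be arbitrary. In case (B), take $\tau$ so close to 1 that this triple is inadmissible, and let $N$ be the first index with $t_N\ge1$. In both cases $t_{N-1}<1$. Put $T=\max\{1,t_N\}$.

We construct $F$ satisfying (H) at $x_0=0$, with $(\beta,L_0,L,\kappa)$ replaced by $(\tau b,1/\tau,\ell/\tau,\kappa)$. The map $x\mapsto F(\tau L_0x)$ then has the prescribed constants.

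*Step 2: the equations.* The unknown is $x=(c,y,v)$, with the 1-norm. Here $c,v\in\mathbb R^{N+1}$ are indexed by $0,\dots,N$, and $y$ has one coordinate $y_\sigma$ for each $\sigma\in\{-1,1\}^{N+1}$. Put
$$z_j=c_j+\sum_\sigma\sigma_jy_\sigma\quad(j<N),\qquad z_N=\sum_\sigma\sigma_Ny_\sigma.$$
Define $g=(g_0,\dots,g_N)$ by
$$g_j(x)=G_j(c_0,\dots,c_{j-1})-(1-s_j)z_j\quad(j<N),\qquad g_N(x)=-(1-s_N/T)z_N.$$

The linear map $x\mapsto(c_0,\dots,c_{j-1},z_j)$ does not increase the 1-norm. In these variables the partial derivatives of $g_j$ are $\partial_iG_j+z_j$ and $s_j-1$ for $j<N$. Those of $g_N$ are $z_N/T$ and $s_N/T-1$. Lemma 3.6(i) therefore gives, for all $x,x'$,

$$\|g'(x)-g'(0)\|\le\|x\|,\qquad\|g'(x)-g'(x')\|\le\ell\|x-x'\|. \tag{3.10}$$

The columns of $g'(0)$ include all the vertices $-\sigma$ of the unit cube. Hence $g'(0)$ is surjective and $\|g'(0)^\dagger\|\le1$.

*Step 3: the intended iterates.* Let $e_k$ be the coordinate vector of $c_k$, and put $h_k=d_ke_k$ for $k<N$. For $k\ge N$, put $h_k=0$ in case (A) and $h_k=(-1)^{k-N}e_N$ in case (B). Define $x_{k+1}=x_k+h_k$ and
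$$p_k=-g(x_k)-g'(x_k)h_k.$$
The last component of $p_k$ is zero. For $j<N$, Lemma 3.6(ii), applied separately for $k<j$, $k=j$ and $k>j$, gives
$$(p_k)_j=\tau\kappa\sum_{i<\min\{j,k\}}a_{j,i+1}d_i.$$
Thus $p_0=0$, the sequence $p_k$ is constant for $k\ge N-1$, and

$$\|p_{k+1}-p_k\|\le\tau\kappa\mu_{k+1}d_k\qquad(k\le N-2). \tag{3.11}$$

For $k<N$, Lemma 3.6(iii) shows that all entries of the row $g_k'(x_k)$ have modulus at most $\mu_k$. Its entry at $c_k$ is $-\mu_k$.

*Step 4: uniqueness of the steps.* Choose a smooth map $W$ into $\mathbb R^{N+1}$ with the following values and derivatives at the finitely many points $x_k$.

- For $k<N$, $W(x_k)=0$. All rows of $W'(x_k)$ vanish except row $k$, which is $-g_k'(x_k)-\mu_ke_k^T$.
- In case (A), $W(x_N)=0$ and $W'(x_N)=0$.
- In case (B), for $k=N,N+1$, $W(x_k)=(0,\dots,0,1)$. All rows of $W'(x_k)$ vanish except the last, which is $-h_k^T$.

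For small $\eta>0$, put $\tilde g(x)=g(x)+\eta W(x)+\eta^2v$. We may take $W$ independent of $v$, as $g$ is. Then $\tilde g'$ is surjective everywhere. Also,
$$\tilde g(x_k)+\tilde g'(x_k)h_k=-p_k\qquad\text{for all }k.$$

For $k<N$, row $k$ of $\tilde g'(x_k)$ has the entry $-\mu_k$ at $c_k$. Its other entries have modulus at most $\max\{(1-\eta)\mu_k,\eta^2\}<\mu_k$. In case (B), $g_N'(x_k)=0$ for $k\ge N$. The only nonzero entries of the last row of $\tilde g'(x_k)$ are then $\pm\eta$ at $c_N$ and $\eta^2$ at $v_N$.

By Lemma 2.2, $h_k$ is the unique solution of least norm of

$$\tilde g'(x_k)h=\tilde g'(x_k)h_k. \tag{3.12}$$

This is also true, trivially, when $h_k=0$. If $\kappa=0$, then all $p_k$ vanish. We take $F=\tilde g$, and $\{x_k\}$ is its Gauss-Newton sequence.

*Step 5: the residual for $\kappa>0$.* For $k<k'\le N$ we have $g_k(x_k)-g_k(x_{k'})=\mu_kd_k\ne0$. Hence there is a smooth function $\Phi$ on $\mathbb R^{N+1}$, independent of the last variable and of $\eta$, such that
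$$\nabla\Phi(g(x_k))=p_k,\qquad\Phi(g(x_k))=-p_k^Tg'(x_k)h_k\qquad\text{for all }k.$$
(The conditions for $k\ge N$ all coincide.) Define
$$F(x)=\big(\tilde g(x),\ \eta^{-1}+\eta\Phi(\tilde g(x))\big),\qquad p(x)=\nabla\Phi(\tilde g(x)).$$
The image of $F'(x)$ consists of all vectors $(a,\eta p(x)^Ta)$, so the rank is constant. The normal equations give, with $p=p(x)$,

$$\|F'(x)^\dagger(a,a')\|=\big\|\tilde g'(x)^\dagger(I+\eta^2pp^T)^{-1}(a+\eta a'p)\big\|. \tag{3.13}$$

Replacing $g$ by $\tilde g$ changes only the last components of $g(x_k)$ and $g'(x_k)h_k$. Therefore $p(x_k)=p_k$ and
$$F(x_k)+F'(x_k)h_k=(-p_k,\eta^{-1}).$$
This vector is orthogonal to $\operatorname{Im}F'(x_k)$, so it equals $r(x_k)$. The least squares solutions of the linearized system are thus the solutions of (3.12). Again $\{x_k\}$ is the unique Gauss-Newton sequence.

*Step 6: the hypotheses.* Let $D$ be an open ball about 0, of radius greater than 1, containing all $x_k$. Below, $C$ denotes constants independent of $\eta$. The first step has length $\tau b$. Since $p(0)=0$, Lemma 2.1 gives $\gamma=\|\tilde g'(0)^\dagger\|\le1+C\eta$.

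By (3.10), $(h_3)$ holds on $D$ with constants $1+C\eta$ and $\ell+C\eta$. For small $\eta$ these are less than $1/\tau$ and $\ell/\tau$.

We have $\|p(x)\|\le C\|x\|$ on $D$. Lemma 2.1 and (3.13) therefore give
$$\|F'(x)^\dagger\|\le\frac{\gamma(1+C\eta\|x\|)}{1-(1+C\eta)\|x\|}\le\frac\gamma{1-\|x\|/\tau}\qquad(\|x\|<\tau),$$
as soon as $1+2C\eta\le1/\tau$. This is $(h_2)$. For $\kappa=0$ the same estimates apply with $p=0$, and $r$ vanishes identically.

For $\kappa>0$, (3.13) gives
$$\|F'(x_{k+1})^\dagger r(x_k)\|=\big\|\tilde g'(x_{k+1})^\dagger(I+\eta^2p_{k+1}p_{k+1}^T)^{-1}(p_{k+1}-p_k)\big\|.$$
This is zero for $k\ge N-1$. For $k\le N-2$ we have $\|x_{k+1}\|=t_{k+1}<1$. Lemma 2.1 and (3.11) then bound it by $(1+C\eta)\tau\kappa d_k\le\kappa d_k$. This is $(h_1)$.

*Step 7: conclusion.* In case (B), the iterates eventually alternate between $x_N$ and $x_N+e_N$. In case (A), $x^*=x_N$, and after the rescaling of Step 1,
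$$L_0\|x_{k+1}-x_k\|=d_k/\tau,\qquad L_0\|x^*-x_k\|=(t_N-t_k)/\tau\qquad(k<N).$$
Letting first $\tau\to1$ and then $N\to\infty$ gives the bounds in (3.6). □

## 4. SPECIAL CASES AND APPLICATIONS

We return to the untruncated iteration (3.1). By Theorem 3.7, the exact criterion is $L_0\beta\le b^*$. We first give a closed form and find precisely when it is exact.

**Theorem 4.1.** *Let $v^*=\sqrt{\kappa^2+2u^*}-\kappa$, with $u^*$ as in (3.2). Then*
$$b^*\ge b^\circ:=\frac{v^*}{1+v^*},$$
*with equality if and only if*

$$(\ell-1)(2\kappa+v^*)\le4. \tag{4.1}$$

*Proof.* With $v=b/(1-b)$, we have $d_1=b(\kappa+v/2)$ and $u_1=\kappa v+v^2/2$. At $b=b^\circ$ we get $u_1=u^*$, so $b^\circ$ is admissible. At this value, (4.1) says that $(\ell-1)d_1\le2t_1$.

If (4.1) fails, (3.5) is strict at $k=1$, so $u_2<u^*$. This remains true for slightly larger $b$. Hence $b^*>b^\circ$.

If (4.1) holds, (3.5) is an equality for all $k\ge1$, because $d_k$ decreases. Then $u_k=u^*$ for all $k\ge1$, and $t_k\to1$. Increasing $b$ increases every $t_k$ with $k\ge1$ by at least the same amount, as long as it is defined. So no larger $b$ is admissible. □

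**Corollary 4.2.** *Suppose that $F'(x_0)$ is surjective, $\|F'(x_0)^\dagger F(x_0)\|\le\beta$, $\overline U\subset D$, and $(h_3)$ holds. Then (1.5) guarantees that (1.2) converges to a zero of $F$, in any norms. It is the weakest condition on $\beta$ with this property if and only if $L/L_0\le\ell^*$, where $\ell^*=7.753\ldots$ solves*
$$\ell-1=\sqrt\ell+\sqrt{\ell+8}.$$

*Proof.* For $\kappa=0$, (3.2) gives $v^*=4/(\sqrt\ell+\sqrt{\ell+8})$. Thus $b\le b^\circ$ is (1.5), and (4.1) is $\ell\le\ell^*$. Apply Remark 3.1 and Theorems 3.7 and 4.1. □

For example, let $\kappa=0$ and $L=100L_0$. Condition (1.5) allows $b\le0.1639\ldots$. For $b=0.24$, (3.1) gives $u_5\approx0.0148<u^*\approx0.0192$. For $b=0.25$, it gives $d_8\approx0.01695>d_7\approx0.01636$. Hence $0.24<b^*<0.25$.

Finally we consider the setting of [1], with Euclidean norms, the Moore-Penrose inverse, and (1.3) at all pairs of points.

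**Theorem 4.3.** *Let*
$$B=\frac{(1-\kappa)^2}{L_0}+\frac{1-\kappa}L.$$

(i) *If $\beta\le B/8$, then (3.3) holds.*

(ii) *There is a map $F$ from an interval $D$ into Euclidean $\mathbb R^2$, of rank one, that satisfies (H) with $\beta\le128B$ and (1.3) for all $x,y\in D$, and whose Gauss-Newton sequence is well defined and does not converge.*

*Proof.* Take $L_0=1$ and put $\varepsilon=1-\kappa$.

(i) It suffices to show that $b^*\ge\varepsilon/(2\ell)$ and $b^*\ge\varepsilon^2/6$. Substituting $u=\varepsilon/(2\ell)$ in the two sides of (3.2) shows that $u^*\ge\varepsilon/(2\ell)$, and we know that $b^*\ge u^*$.

Now let $b\le\varepsilon^2/6$ and $w_k=(1-t_k)d_k$. Since $E(\ell,t,d)\le2td+d^2/2$,
$$w_{k+1}-w_k\le-\varepsilon d_k+\tfrac32(t_{k+1}^2-t_k^2).$$
Summation gives $w_k\le\frac32(\varepsilon/3-t_k)^2$. If $t_k\le\varepsilon/3$, it follows that $d_k\le\frac12(\varepsilon/3-t_k)$. By induction, $t_k\le\varepsilon/3$ for all $k$.

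(ii) Put $\delta=2\varepsilon$ if $\varepsilon\le1/4$, and $\delta=1$ otherwise. Let
$$q=1-\delta,\qquad w=16\delta/\ell,\qquad\rho=\delta w/2,\qquad b=w+\rho+\delta a,$$
where $a\ge8\delta$ is chosen below.

Let $g(0)=-b$, and let $g'-1$ be the symmetric tent function of height $4\delta$ supported on $[a,a+w]$. Then $g'\ge1$, $|g'(x)-1|\le|x|/2$, and $g'$ is $(\ell/2)$-Lipschitz. Let $\psi$ be continuous, with $\psi(0)=0$ and slopes $-q$, $q$, $0$ to the left of, on, and to the right of this interval. The continuous map $M(x)=x-(g(x)+\psi(x))/g'(x)$ satisfies
$$M(x)=b+qx\quad(x\le a),\qquad M(x)=a-\rho\quad(x\ge a+w).$$
In particular $M(a-\rho)=a+w+\delta\rho$. So there is a closed interval $I$ centered at $a-\rho$ on which $M\circ M=a-\rho$, and which is disjoint from $M(I)$.

We choose $a$ so that the orbit of 0 reaches $a-\rho$.

- If $\delta=1$, take $a=8$. The orbit arrives in two steps, and $b=8+24/\ell\le128B$.
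- Otherwise put $w'=w+\rho+\delta\rho\le44\varepsilon/\ell$. Take the least $k$ with $w'q^{-k}\ge w'+8\delta^2$, and define $a$ by $b=w'q^{-k}$. Then $a\ge8\delta$, and the $k$-th iterate is $b(1-q^k)/\delta=a-\rho$. Since $q\ge1/2$, we have $b\le2(w'+8\delta^2)\le128B$.

Let $D$ be a bounded open interval containing $[-1,1]$, $I$, $M(I)$ and this orbit. Put $x_0=0$ and
$$\varphi(x)=\int_0^xg'\psi,\qquad F=(g,\ \eta^{-1}+\eta\varphi).$$
Then $F'=g'\cdot(1,\eta\psi)$ has rank one, $F'(0)=(1,0)$, and the first step has length $b$. For small $\eta$, $(h_3)$ holds on $D$, and $(h_2)$ follows from Lemma 2.1. Direct computation gives
$$F'(y)^\dagger r(x)=\frac{(\psi(y)-\psi(x))\big(1+\eta^2(\varphi-\psi g)(x)\big)}{g'(y)(1+\eta^2\psi(y)^2)(1+\eta^2\psi(x)^2)}.$$
Either $q=0$ or $q<\kappa$. So (1.3) holds on $D\times D$ for small $\eta$.

The Gauss-Newton map of $F$ is
$$M_\eta(x)=x-\frac{g+\psi+\eta^2\psi\varphi}{g'(1+\eta^2\psi^2)}(x),$$
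which tends to $M$ uniformly on $D$. For small $\eta$, the orbit of 0 stays in $D$ and enters $I$, the map $M_\eta\circ M_\eta$ sends $I$ into itself, and $M_\eta(I)$ has positive distance from $I$. The orbit therefore does not converge. □

Thus the threshold over all norms and the threshold for Häussler's Euclidean class both have the order
$$\frac{(1-\kappa)^2}{L_0}+\frac{1-\kappa}L,$$
uniformly in $L_0$, $L$ and $\kappa$. Criterion (1.4) falls short of it by an unbounded factor as $\kappa\to1$, and also as $L/L_0\to\infty$.

## REFERENCES

[1] I.K. Argyros and S. George, *Expanding the applicability of the Gauss-Newton method for a certain class of systems of equations*, J. Numer. Anal. Approx. Theory, **45** (2016) 1, pp. 3–13.

[2] I.K. Argyros and S. Hilout, *Weaker conditions for the convergence of Newton's method*, J. Complexity, **28** (2012), pp. 364–387.

[3] H.G. Bock, *Randwertproblemmethoden zur Parameteridentifizierung in Systemen nichtlinearer Differentialgleichungen*, Bonner Mathematische Schriften, 183, Bonn, 1987.

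[4] P. Deuflhard and G. Heindl, *Affine invariant convergence theorems for Newton's method and extensions to related methods*, SIAM J. Numer. Anal., **16** (1979), pp. 1–10.

[5] M.L.N. Gonçalves and P.R. Oliveira, *Convergence of the Gauss-Newton method for a special class of systems of equations under a majorant condition*, Optimization, **64** (2015) 3, pp. 577–594. Theorem numbers refer to arXiv:1206.4103.

[6] L.M. Graves, *Some mapping theorems*, Duke Math. J., **17** (1950), pp. 111–114.

[7] J.M. Gutiérrez and M.A. Hernández, *Newton's method under weak Kantorovich conditions*, IMA J. Numer. Anal., **20** (2000), pp. 521–532.

[8] W.M. Häussler, *A Kantorovich-type convergence analysis for the Gauss-Newton-method*, Numer. Math., **48** (1986) 1, pp. 119–125.

[9] N. Hu, W. Shen and C. Li, *Kantorovich's type theorems for systems of equations with constant rank derivatives*, J. Comput. Appl. Math., **219** (2008) 1, pp. 110–122.

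[10] L.V. Kantorovich and G.P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.

[11] B. Polyak and A. Tremba, *New versions of Newton method: step-size choice, convergence domain and under-determined equations*, Optim. Methods Softw., **35** (2020), pp. 1272–1303.

[12] S.M. Robinson, *Extension of Newton's method to nonlinear functions with values in a cone*, Numer. Math., **19** (1972), pp. 341–347.
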